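# Split minimization with multiple output sets and fixed point constraints in Banach spaces without the consistency assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split minimization problem with multiple output sets over the nonempty common fixed point set of finitely many Bregman relatively nonexpansive mappings, without assuming that a common solution exists. A generalized solution minimizes a weighted sum of the objective functions, or of their Moreau envelopes, over the fixed point set. We add a step size cap and a restart rule to the inertial Halpern method of Godwin, Alakoya, Mewomo and Yao. The underlying space is uniformly convex and smooth, and the output spaces are arbitrary Banach spaces. If generalized solutions exist and the parameters are matched to a modulus of lower semicontinuity of the optimal value, the iterates converge strongly to the Bregman projection of the anchor onto the generalized solution set. The matching is automatic for consistent problems. In dimension at least three we also prove a converse. If a class of problems defined by bounds on this modulus can be solved by some method that evaluates the mappings pointwise, even a randomized and only weakly convergent one, then our algorithm solves the whole class with one choice of parameters.

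**Keywords.** Bregman relatively nonexpansive mapping; Hierarchical minimization; Inconsistent problem; Inertial Halpern method; Split minimization problem.

## 1. Introduction

Given a bounded linear operator $T$ and closed convex sets $C$ and $Q$, the split feasibility problem of Censor and Elfving [1] asks for a point $x\in C$ with $Tx\in Q$. Byrne [2] solved it in Euclidean spaces by the CQ algorithm, which Schöpfer, Schuster and Louis [3] carried over to Banach spaces. Moudafi and Thakur [4] replaced the two sets by sets of minimizers, and Reich and Tuyen [5] treated null point problems with several output spaces.

In 2022, Godwin, Alakoya, Mewomo and Yao [6] considered the following problem. Let $E_0=E,E_1,\dots,E_N$ be real Banach spaces, let $T_i:E\to E_i$ be bounded linear operators with $T_0=I$, and let $f_i:E_i\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $S_1,\dots,S_m:E\to E$ be Bregman relatively nonexpansive. The task is to find a point of

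$$\Gamma:=F\cap\bigcap_{i=0}^N T_i^{-1}(\arg\min f_i),\qquad F:=\bigcap_{j=1}^m \operatorname{Fix}(S_j).\tag{1.1}$$

They proposed a self-adaptive inertial Halpern method with anchor $u$. Their main result [6, Theorem 4.1] states that it converges strongly to the Bregman projection $\Pi_\Gamma u$, provided that all the spaces are $p$-uniformly convex and uniformly smooth and that $\Gamma\neq\emptyset$.

The last hypothesis requires $N+1$ functions to be minimized at one point. It is hard to verify, and an arbitrarily small change in the data can destroy it. Our purpose is to remove it. Fix $p>1$, weights $\beta_i>0$ and a number $\lambda\ge0$. For a function $f$ on a Banach space, put

$$f^0:=f,\qquad f^\mu(y):=\inf_\eta\Big\{f(\eta)+\frac1{p\mu}\|y-\eta\|^p\Big\}\quad(\mu>0).$$

We look for a *generalized solution*, that is, a point of

$$\Gamma_\lambda:=\operatorname*{arg\,min}_{x\in F}G_\lambda(x),\qquad G_\mu(x):=\sum_{i=0}^N\beta_if_i^\mu(T_ix).\tag{1.2}$$

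If $\Gamma\ne\emptyset$, then $\Gamma_\lambda=\Gamma$. For indicator functions and $\lambda>0$, problem (1.2) is of least-squares type. For $\lambda=0$ it is a general composite convex program.

Relaxations of this kind are classical in Hilbert spaces when the projection onto the hard constraint set is available; see [7, 8, 9]. Bregman proximity functions in Euclidean spaces were recently studied in [10]. When the constraint is accessible only through mappings, (1.2) is a hierarchical problem, as in the work of Yamada [11] and Cabot [12]. In Hilbert spaces, strong convergence to a selected solution is known for nonexpansive mappings under a Hölder error bound [13, 14]. Qu, Peypouquet and Staudigl [15] obtain it for an inertial penalty method under a constraint qualification and a summability condition on the penalty. In reflexive Banach spaces, Combettes and Nguyen [16] obtain strong convergence for composite problems that have a Kuhn–Tucker point. On the negative side, Zhang et al. [17] show that zero-respecting methods cannot approximate the optimal value of a simple bilevel problem in a number of steps fixed in advance.

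In place of these regularity assumptions we use one quantity. Suppose that $\Gamma_\lambda\neq\emptyset$ and that $v:=\min_FG_\lambda$ is finite. For $R>0$ and $t\ge0$, define the *value modulus*

$$\omega_R(t):=\sup\Big\{\Big(v-\sum_{i=0}^N\beta_if_i^\lambda(\eta_i)\Big)_+:\ \|x\|\le R,\ \|x-S_jx\|\le t\ \ \forall j,\ \ \|\eta_i-T_ix\|\le t\ \ \forall i\Big\},\tag{1.3}$$

with $\sup\emptyset=0$. It measures how far the optimal value can fall when the constraints are violated by $t$. It always tends to zero with $t$, and it vanishes for consistent problems.

The contributions of this paper are as follows.

1. We cap the step sizes in the method of [6] and add a restart rule. If $\Gamma_\lambda\ne\emptyset$ and the parameters are matched to $\omega_R$ by condition (H) below, the iterates converge strongly to $\Pi_{\Gamma_\lambda}u$. If (1.2) is feasible but has no solution, they are unbounded (Theorem 4.1).
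2. The space $E$ need only be uniformly convex and smooth, and $E_1,\dots,E_N$ are arbitrary. The step sizes use neither the norms $\|T_i\|$ nor a smoothness constant.
3. Condition (H) holds automatically when $\Gamma\neq\emptyset$. If $E$ is $p$-uniformly convex, one explicit choice of parameters satisfies it whenever $\omega_R(t)=o(1/\log(1/t))$ for all $R$ (Corollary 4.1). This covers all solvable semialgebraic problems in Euclidean spaces, including those with a duality gap.
4. For $\dim E\geq3$, we determine which classes of problems defined by bounds on $\omega_R$ can be solved by a method that evaluates the $S_j$ pointwise. They are exactly the classes whose bounds have a common asymptotic majorant tending to zero, and our algorithm solves each of them (Theorem 4.2).

Several ingredients are borrowed. The iteration is that of [6]. Separate time scales for the constraint, the objective and the anchor are standard in hierarchical optimization [12, 13, 15]. The cap is a form of the normalized subgradient step [18, 19], and the restart rule is the expanding truncation device of stochastic approximation [20]. The converse is proved by an adversary argument in the tradition of [21].

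## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Throughout, $E\neq\{0\}$ is a uniformly convex and smooth real Banach space, $p>1$ and $1/p+1/q=1$. The duality mapping $J=J_E^p$ is the gradient of $h=\frac1p\|\cdot\|^p$. It is a bijection of $E$ onto $E^*$, and $\|Jx\|=\|x\|^{p-1}$; see [22]. As in [6], the Bregman distance is

$$\Delta_p(x,y):=h(y)-h(x)-\langle Jx,y-x\rangle=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p.$$

It is nonnegative and vanishes only for $x=y$. The last expression shows that the sublevel sets of $\Delta_p(\cdot,y)$ are bounded.

For a nonempty closed convex set $C$, the Bregman projection $\Pi_Cx$ is the minimizer of $\Delta_p(x,\cdot)$ over $C$. It satisfies

$$\langle Jx-J\Pi_Cx,\,z-\Pi_Cx\rangle\le0\quad\text{and}\quad\Delta_p(\Pi_Cx,z)\le\Delta_p(x,z)\qquad(z\in C).\tag{2.1}$$

**Definition 2.1.** A mapping $S:E\to E$ with $\operatorname{Fix}(S)\ne\emptyset$ is *Bregman relatively nonexpansive* if

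(i) $\Delta_p(Sx,z)\le\Delta_p(x,z)$ for all $x\in E$ and $z\in\operatorname{Fix}(S)$;

(ii) $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

For such a mapping, $\operatorname{Fix}(S)=\bigcap_{x\in E}\{z:\Delta_p(Sx,z)\le\Delta_p(x,z)\}$; take $x=z$ for the inclusion from right to left. Each inequality is affine in $z$, so $\operatorname{Fix}(S)$ is closed and convex.

**Lemma 2.1.** *The following hold for points of $E$.*

(i) $\Delta_p(y,z)=\Delta_p(x,z)-\Delta_p(x,y)+\langle Jy-Jx,y-z\rangle$.

(ii) *If $Jy=\sum_j\phi_jJx_j$ is a finite convex combination, then $\Delta_p(y,z)=\sum_j\phi_j\big(\Delta_p(x_j,z)-\Delta_p(x_j,y)\big)$.*

(iii) *If $Jy=\alpha Ju+(1-\alpha)Jx$ with $\alpha\in[0,1]$, then $\Delta_p(y,z)\le(1-\alpha)\Delta_p(x,z)+\alpha\langle Ju-Jz,y-z\rangle$.*

*Proof.* Part (i) follows by expansion, and (ii) follows by averaging (i). For (iii), combine (ii) with
$$\Delta_p(u,z)-\Delta_p(u,y)=h(z)-h(y)+\langle Ju,y-z\rangle\le\langle Ju-Jz,y-z\rangle.\qquad\square$$

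The geometry of $E$ enters through the nondecreasing function
$$\rho(t):=\sup\{\|x-y\|:\ \|x\|\le1,\ \|y\|\le1,\ \Delta_p(x,y)\le t\}.$$

**Lemma 2.2.** *We have $\rho(t)\to0$ as $t\downarrow0$, and $\rho(t)=O(t^{1/p})$ if $E$ is $p$-uniformly convex. If $\{x_n\}$ and $\{y_n\}$ are bounded and either $\Delta_p(x_n,y_n)=O(t_n)$ or $\|Jx_n-Jy_n\|=O(t_n)$, then $\|x_n-y_n\|=O(\rho(t_n))$.*

*Proof.* The gradient inequality at $x$ gives $\Delta_p(x,y)\ge h(x)+h(y)-2h(\frac{x+y}2)$. By [23, Theorems 1 and 2], on the unit ball the right side is at least $g(\|x-y\|)$ for a strictly increasing function $g$ with $g(0)=0$. In the $p$-uniformly convex case one can take $g(t)=ct^p$ with $c>0$. This proves the first sentence.

Next, $\Delta_p(x,y)\le\langle Jx-Jy,x-y\rangle$, so in both cases $\Delta_p(x_n,y_n)\le Ct_n$ for some $C$. Choose $R\ge C^{1/p}$ bounding both sequences. By homogeneity, $\Delta_p(x_n/R,y_n/R)\le t_n$. Hence $\|x_n-y_n\|\le R\rho(t_n)$. $\square$

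**Lemma 2.3.** *Let $f$ be a proper, convex and lower semicontinuous function on a Banach space $X$.*

(i) *For $\mu>0$, the function $f^\mu$ is finite, convex and Lipschitz on bounded sets. Moreover, $f^\mu\le f$, $\inf f^\mu=\inf f$ and $\arg\min f^\mu=\arg\min f$.*

(ii) *Let $\{y_n\}\subset X$ and $\{\mu_n\}\subset(0,\infty)$ be bounded. Then $\{f^{\mu_n}(y_n)\}$ is bounded below, and every sequence $r_n\in\mu_n\partial f^{\mu_n}(y_n)$ is bounded.*

(iii) *If, in addition, $\{f^{\mu_n}(y_n)\}$ is bounded above and $e_n\in(0,1]$, then there are $\eta_n\in X$ with $f(\eta_n)\le f^{\mu_n}(y_n)+e_n$ and $\|\eta_n-y_n\|=O(\mu_n^{1/p})$.*

*Proof.* Let $\|y\|\le R$ and $0<\mu\le\bar\mu$. Since $f$ has a continuous affine minorant, there is $C=C(R,\bar\mu)$ such that
$$f(\eta)+\frac{\|y-\eta\|^p}{p\mu}\ge-C+\frac{\|y-\eta\|^p}{2p\mu}\qquad(\eta\in X).$$
This gives the lower bound in (ii). Applied to $e_n$-minimizers of the left side, it gives (iii).

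For a fixed $\eta_0\in\operatorname{dom}f$ we also have $\mu f^\mu(y)\le\bar\mu|f(\eta_0)|+\|y-\eta_0\|^p/p$. Thus the convex functions $\mu f^\mu$, $0<\mu\le\bar\mu$, are uniformly bounded on bounded sets. They are therefore uniformly Lipschitz on bounded sets, which completes (ii).

Finally, $\inf f\le f^\mu\le f$. If $f^\mu(y)=\inf f$, then a minimizing sequence in the definition of $f^\mu(y)$ satisfies $\eta_k\to y$ and $f(\eta_k)\to\inf f$. Lower semicontinuity gives $f(y)=\inf f$. $\square$

**Lemma 2.4** ([24]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_ne_n$ for large $n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup e_n\le0$. Then $s_n\to0$.*

## 3. The Proposed Algorithm

We list the hypotheses on the data and on the parameters separately.

**Assumption 3.1.**

1. $E_0=E$ is uniformly convex and smooth, and $E_1,\dots,E_N$ are real Banach spaces.
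2. $T_i:E\to E_i$ are bounded linear operators, and $T_0=I$.
3. $f_i:E_i\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous. Also $\beta_i>0$, $\sum_{i=0}^N\beta_i=1$ and $\lambda\ge0$.
4. $S_1,\dots,S_m:E\to E$ are Bregman relatively nonexpansive. We put $S_0=I$, and $F=E$ if $m=0$.
5. $G_\lambda$ is finite at some point of $F$. For $\lambda>0$ this only says that $F\neq\emptyset$.

**Assumption 3.2.** The positive sequences $\alpha_n,\varepsilon_n,\phi_{n,j},\lambda_n,\gamma_n$ satisfy:

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\varepsilon_n=o(\alpha_n)$;

(ii) $\sum_{j=0}^m\phi_{n,j}=1$ and $\inf_{n,j}\phi_{n,j}>0$;

(iii) $\lambda_n=\lambda$ if $\lambda>0$, and $\lambda_n\to0$ if $\lambda=0$;

(iv) $\gamma_n\to0$, $\alpha_n=o(\gamma_n\lambda_n)$ and $\gamma_n\rho(\gamma_n)=o(\alpha_n)$.

Lemma 4.4 shows that any sequences satisfying (i) and (ii) can be completed so that (iii) and (iv) hold.

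**Algorithm 3.1.** *Initialization:* choose $u,x_0,x_1\in E$, $R_1>0$ and $\tau>0$.

*Iterative steps:* for $n\geq1$, proceed as follows.

**Step 1.** Choose $\theta_n\in\mathbb R$ with $|\theta_n|\,\|Jx_n-Jx_{n-1}\|\le\varepsilon_n$, and put
$$w_n=J^{-1}\big(Jx_n+\theta_n(Jx_n-Jx_{n-1})\big).$$

**Step 2.** For $i=0,\dots,N$, choose $r_{i,n}\in\lambda_n\partial f_i^{\lambda_n}(T_iw_n)$ and a trial step $\hat\tau_{i,n}\in[\tau,\infty)$. With $\gamma_n/0=\infty$, put
$$M_n=\begin{cases}\max_i\|r_{i,n}\|,&\lambda>0,\\ 1+\max_i\|r_{i,n}\|,&\lambda=0,\end{cases}\qquad \tau_{i,n}=\min\Big\{\hat\tau_{i,n},\frac{\gamma_n}{M_n}\Big\}.\tag{3.1}$$

**Step 3.** Put $d_n=\sum_{i=0}^N\beta_i\tau_{i,n}T_i^*r_{i,n}$, and compute
$$\begin{cases}y_n=J^{-1}(Jw_n-d_n),\\[2pt] z_n=J^{-1}\big(\sum_{j=0}^m\phi_{n,j}JS_jy_n\big),\\[2pt] \tilde x_{n+1}=J^{-1}\big(\alpha_nJu+(1-\alpha_n)Jz_n\big).\end{cases}\tag{3.2}$$

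**Step 4.** If $\|\tilde x_{n+1}-u\|\le R_n$, put $x_{n+1}=\tilde x_{n+1}$ and $R_{n+1}=R_n$. Otherwise *restart*: put $x_{n+1}=u$ and $R_{n+1}=2R_n$.

The parameters determine two null sequences,
$$\delta_n:=\frac{\alpha_n}{\gamma_n\lambda_n},\qquad\sigma_n:=\rho(\gamma_n)+(\lambda_n-\lambda)^{1/p}.$$
The first is the weight of the anchor relative to the objective. The second bounds the order of the constraint violation at the relevant steps. The matching condition is

$$\omega_R(R\sigma_n)=o(\delta_n)\quad\text{for every }R>0.\tag{H}$$

**Remark 3.1.** The vectors $r_{i,n}$ exist by Lemma 2.3(i). Suppose that $E_i$ is reflexive and smooth. Then the infimum defining $f_i^{\lambda_n}(T_iw_n)$ is attained at a proximal point $\eta$. The function $\lambda_nf_i(\eta)+\frac1p\|\cdot-\eta\|^p$ majorizes $\lambda_nf_i^{\lambda_n}$ and agrees with it at $T_iw_n$. Hence $r_{i,n}=J_{E_i}^p(T_iw_n-\eta)$, and (3.2) has the form of the iteration in [6].

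In [6] the proximal operator is defined through the Bregman distance. The proof there, however, rests on [6, (2.1)], which is a property of the metric proximal point: for an indicator function it characterizes the metric projection. We therefore use the metric version. The two agree in Hilbert spaces with $p=2$.

**Remark 3.2.** The trial steps may be the self-adaptive steps of [6], but no upper bound is imposed on them. Example 6.1 shows that the cap cannot be omitted.

## 4. Convergence Analysis

Assumptions 3.1 and 3.2 are in force in the first three lemmas.

**Lemma 4.1.** *If $\Gamma_\lambda\ne\emptyset$, then $\omega_R(t)\to0$ as $t\downarrow0$ for every $R$. If $\Gamma\ne\emptyset$, then $\Gamma_\lambda=\Gamma$ and $\omega_R\equiv0$.*

*Proof.* Affine minorants show that $\omega_R$ is finite, and it is nondecreasing in $R$ and $t$. Suppose that it does not tend to zero. Then there are $\epsilon>0$, $t_k\downarrow0$ and points $x_k,\eta_{i,k}$ admissible in (1.3) for $t=t_k$, with $\sum_i\beta_if_i^\lambda(\eta_{i,k})\le v-\epsilon$. We may assume that $x_k\rightharpoonup x$. Then $x\in F$ and $\eta_{i,k}\rightharpoonup T_ix$. Weak lower semicontinuity gives $G_\lambda(x)\le v-\epsilon$, a contradiction.

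If $\Gamma\ne\emptyset$, Lemma 2.3(i) gives $\sum_i\beta_if_i^\lambda(\eta_i)\ge\sum_i\beta_i\min f_i$, with equality exactly when each $\eta_i$ minimizes $f_i$. Both remaining claims follow. $\square$

In the next two lemmas, $K\subset\mathbb N$ is an infinite set such that $\{x_n\}_{n\in K}$ is bounded. All bounds and limits refer to $n\in K$. For a given $z\in F$, we put
$$a_n:=\langle d_n,w_n-z\rangle,\qquad b_n:=\sum_{j=0}^m\phi_{n,j}\Delta_p(S_jy_n,z_n)\ge0.$$

**Lemma 4.2.** *The sequences $w_n,y_n,S_jy_n,z_n,\tilde x_{n+1}$ and $M_n$ are bounded. Moreover,*
$$a_n=O(\gamma_n),\qquad\|y_n-w_n\|=O(\rho(\gamma_n)),\qquad\|\tilde x_{n+1}-z_n\|\to0,\tag{4.1}$$
*and*
$$\Delta_p(z_n,z)\le\Delta_p(x_n,z)-a_n-b_n+o(\alpha_n).\tag{4.2}$$

*Proof.* We have $\|Jw_n-Jx_n\|\le\varepsilon_n$, and (3.1) gives $\|d_n\|\le\gamma_n\max_i\|T_i\|$. Hence $w_n$ and $y_n$ are bounded. Since $\Delta_p(S_jy_n,z)\le\Delta_p(y_n,z)$, the sequences $S_jy_n$ are bounded, and so are $z_n$ and $\tilde x_{n+1}$. Lemma 2.3(ii) bounds $M_n$. Now (4.1) follows from Lemma 2.2, the bound on $d_n$, and $\|J\tilde x_{n+1}-Jz_n\|=O(\alpha_n)$.

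By Lemma 2.1(i) and (ii),
$$\begin{aligned}\Delta_p(w_n,z)&\le\Delta_p(x_n,z)+\varepsilon_n\|w_n-z\|,\\ \Delta_p(y_n,z)&\le\Delta_p(w_n,z)-a_n+\|d_n\|\,\|y_n-w_n\|,\\ \Delta_p(z_n,z)&\le\Delta_p(y_n,z)-b_n.\end{aligned}$$
Adding these gives (4.2), because $\varepsilon_n+\gamma_n\rho(\gamma_n)=o(\alpha_n)$. $\square$

**Lemma 4.3.** *Let $z\in F$ satisfy $G_\lambda(z)<\infty$, with $z\in\Gamma$ in case $\Gamma\neq\emptyset$. Suppose that*
$$\limsup_{n\in K}\frac{a_n+b_n}{\gamma_n\lambda_n}\le0.\tag{4.3}$$

(i) *We have $\|y_n-z_n\|\to0$. Every weak cluster point $\bar x$ of $\{y_n\}_{n\in K}$ lies in $F$ and satisfies $G_\lambda(\bar x)\le G_\lambda(z)$.*

(ii) *If $z\in\Gamma_\lambda$ and* (H) *holds, then $\liminf_{n\in K}a_n/\alpha_n\ge0$.*

*Proof.* By (4.1) and (4.3), $b_n=O(\gamma_n)$. Assumption 3.2(ii) and Lemma 2.2 give $\|S_jy_n-z_n\|=O(\rho(\gamma_n))$ for $j=0,\dots,m$. Thus $\|y_n-z_n\|\to0$ and
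$$\|y_n-S_jy_n\|=O(\rho(\gamma_n)).\tag{4.4}$$
In particular, all weak cluster points of $y_n$, and hence of $w_n$, lie in $F$.

We claim that there are constants $c_1,c_2>0$ and numbers $t_n\in[c_1\gamma_n\lambda_n,c_2\gamma_n\lambda_n]$ such that, for large $n\in K$,
$$a_n\ge t_n\big(G_{\lambda_n}(w_n)-G_\lambda(z)\big).\tag{4.5}$$
We use $G_{\lambda_n}\le G_\lambda$ and the subgradient inequality
$$\langle r_{i,n},T_iw_n-\eta\rangle\ge\lambda_n\big(f_i^{\lambda_n}(T_iw_n)-f_i^{\lambda_n}(\eta)\big)\qquad(\eta\in E_i).\tag{4.6}$$

Suppose first that $\Gamma\ne\emptyset$. For $\eta=T_iz$ the right side of (4.6) is nonnegative. If $\bar M>0$ bounds $M_n$, then $\tau_{i,n}\ge\gamma_n/\bar M$ for large $n$. So (4.5) holds with $t_n=\gamma_n\lambda_n/\bar M$.

Suppose next that $\Gamma=\emptyset$. We show that $\liminf M_n>0$. This is clear if $\lambda=0$. Let $\lambda>0$, and assume that $M_n\to0$ and $w_n\rightharpoonup\bar x$ along a subsequence. Passing to the limit in (4.6) shows that $T_i\bar x$ minimizes $f_i^\lambda$, and hence $f_i$, for every $i$. Since $\bar x\in F$, we get $\bar x\in\Gamma$, a contradiction. It follows that $\gamma_n/M_n\to0$, so for large $n$ all the steps $\tau_{i,n}$ equal $\gamma_n/M_n$. Then (4.5) holds with $t_n=\gamma_n\lambda_n/M_n$.

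From (4.3) and (4.5) we obtain
$$\limsup_{n\in K} G_{\lambda_n}(w_n)\le G_\lambda(z).\tag{4.7}$$
We now choose $\eta_{i,n}\in E_i$ with
$$\|\eta_{i,n}-T_iy_n\|=O(\sigma_n),\qquad\sum_i\beta_if_i^\lambda(\eta_{i,n})\le G_{\lambda_n}(w_n)+\alpha_n.\tag{4.8}$$
If $\lambda>0$, take $\eta_{i,n}=T_iw_n$. If $\lambda=0$, each sequence $f_i^{\lambda_n}(T_iw_n)$ is bounded below by Lemma 2.3(ii), and hence bounded above by (4.7). Lemma 2.3(iii) with $e_n=\alpha_n$, together with (4.1), then provides the points.

If $y_n\rightharpoonup\bar x$ along a subsequence, then $\eta_{i,n}\rightharpoonup T_i\bar x$ along it. Weak lower semicontinuity, (4.7) and (4.8) give $G_\lambda(\bar x)\le G_\lambda(z)$. This proves (i).

For (ii), choose $R$ so large that, by (4.4) and (4.8), the points $y_n,\eta_{i,n}$ are admissible in (1.3) for $t=R\sigma_n$. Then $G_{\lambda_n}(w_n)\ge v-\omega_R(R\sigma_n)-\alpha_n$. Since $G_\lambda(z)=v$, (4.5) yields
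$$\frac{a_n}{\alpha_n}\ge-c_2\Big(\frac{\omega_R(R\sigma_n)}{\delta_n}+\gamma_n\lambda_n\Big),$$
and the right side tends to zero. $\square$

We can now prove the convergence theorem.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\{x_n\}$ be generated by Algorithm 3.1.*

(a) *If $\Gamma_\lambda\ne\emptyset$ and* (H) *holds, then there are only finitely many restarts and $x_n\to\Pi_{\Gamma_\lambda}u$.*

(b) *If $\Gamma\neq\emptyset$, then $x_n\to\Pi_\Gamma u$, with no further condition.*

(c) *If $\Gamma_\lambda=\emptyset$, then $\{x_n\}$ is unbounded.*

*Proof.* (a) The set $\Gamma_\lambda$ is closed and convex. Put $x^*=\Pi_{\Gamma_\lambda}u$. By Lemma 4.1, $x^*\in\Gamma$ if $\Gamma\ne\emptyset$, so Lemmas 4.2 and 4.3 apply with $z=x^*$. Define $e_n$ by
$$\Delta_p(\tilde x_{n+1},x^*)=(1-\alpha_n)\Delta_p(x_n,x^*)+\alpha_ne_n.\tag{4.9}$$
We first show that
$$\limsup_{n\in K}e_n\le0\quad\text{for every infinite $K$ on which $x_n$ is bounded.}\tag{4.10}$$

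Otherwise, after shrinking $K$, we have $e_n\ge\epsilon>0$ on $K$ and $y_n\rightharpoonup\bar x$ along $K$. Lemma 2.1(iii) and (4.2) give
$$\epsilon\le e_n\le-(1-\alpha_n)\frac{a_n+b_n}{\alpha_n}+\langle Ju-Jx^*,\tilde x_{n+1}-x^*\rangle+o(1).\tag{4.11}$$
Thus $(a_n+b_n)/\alpha_n$ is bounded above. Since $\alpha_n=o(\gamma_n\lambda_n)$, condition (4.3) holds. By Lemma 4.3(i) and (4.1), $\bar x\in\Gamma_\lambda$ and $\tilde x_{n+1}\rightharpoonup\bar x$. Using Lemma 4.3(ii) and $b_n\ge0$ in (4.11), we get
$$\epsilon\le\langle Ju-Jx^*,\bar x-x^*\rangle.$$
This contradicts (2.1), and (4.10) follows.

Next consider the bounded set
$$B=\{x:\Delta_p(x,x^*)\le\Delta_p(u,x^*)+1\},$$
which contains $u$. By (4.10), there is $n_0$ such that $e_n\le1$ whenever $n\ge n_0$ and $x_n\in B$. For such $n$, (4.9) gives $\tilde x_{n+1}\in B$, and therefore $x_{n+1}\in B$.

Suppose that there are infinitely many restarts. Then $R_n\to\infty$. After the first restart beyond $n_0$, all the points $x_n$ and $\tilde x_{n+1}$ stay in $B$. The test in Step 4 is then passed for all large $n$, a contradiction.

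So there are finitely many restarts. Hence $\{x_n\}$ is bounded and $x_{n+1}=\tilde x_{n+1}$ for large $n$. Now (4.9), (4.10) with $K=\mathbb N$, and Lemma 2.4 give $\Delta_p(x_n,x^*)\to0$. By Lemma 2.2, $x_n\to x^*$.

(b) This follows from (a) and Lemma 4.1.

(c) Here $\Gamma=\emptyset$ by Lemma 4.1. Suppose that $\{x_n\}$ is bounded. By Lemma 4.2, $\{\tilde x_{n+1}\}$ is bounded, so there are finitely many restarts. Also $\{y_n\}$ lies in some closed ball $B'$.

Let $z\in F$ with $G_\lambda(z)<\infty$. For large $n$, Lemma 2.1(iii) and (4.2) give
$$\Delta_p(x_{n+1},z)\le\Delta_p(x_n,z)-(a_n+b_n)+O(\alpha_n).$$
Since $\alpha_n=o(\gamma_n\lambda_n)$, $\sum\gamma_n\lambda_n=\infty$ and $\Delta_p\geq0$, condition (4.3) must hold on some infinite set $K$. Lemma 4.3(i) provides $\bar x\in F\cap B'$ with $G_\lambda(\bar x)\le G_\lambda(z)$. Thus $\inf_FG_\lambda=\inf_{F\cap B'}G_\lambda$. The latter infimum is attained by weak compactness, so $\Gamma_\lambda\ne\emptyset$, a contradiction. $\square$

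In the spaces considered in [6], the parameters can be given explicitly.

**Corollary 4.1.** *Let Assumption 3.1 and Assumption 3.2(i), (ii) hold, and let $E$ be $p$-uniformly convex. Put*
$$\lambda_n=\begin{cases}\lambda,&\lambda>0,\\ \alpha_n^{1/(p+2)},&\lambda=0,\end{cases}\qquad\gamma_n=\frac{\alpha_n}{\lambda_n}\log\frac1{\alpha_n}.$$
*If $\Gamma_\lambda\neq\emptyset$ and $\omega_R(t)=o(1/\log(1/t))$ as $t\downarrow0$ for every $R$, then $x_n\to\Pi_{\Gamma_\lambda}u$.*

*Proof.* Write $L_n=\log(1/\alpha_n)$ and $\kappa=1/(p(p+2))$. Then $\delta_n=1/L_n$ and $\gamma_n=O(\alpha_n^{(p+1)/(p+2)}L_n)$. By Lemma 2.2,
$$\gamma_n\rho(\gamma_n)/\alpha_n=O(\alpha_n^\kappa L_n^{1+1/p}),\qquad\sigma_n=O(\alpha_n^\kappa).$$
Hence Assumption 3.2 and (H) hold. $\square$

**Remark 4.1.** We keep the weights and $\lambda$ fixed because $\Gamma_\lambda$ depends on them. When $\Gamma\neq\emptyset$, the varying parameters of [6] can be retained. Weights $\beta_{i,n}$ bounded away from zero are absorbed into the trial steps. One may also take $r_{i,n}\in\lambda_n^i\partial f_i^{\lambda_n^i}(T_iw_n)$ with arbitrary $\lambda_n^i\ge\lambda>0$. Indeed, for $z\in\Gamma$ the function $\mu(f_i^\mu-\min f_i)$ is nondecreasing in $\mu$ and lies between $0$ and $\frac1p\|\cdot-T_iz\|^p$. So $M_n$ is still bounded in Lemma 4.2, and (4.6) still holds for $\eta=T_iz$. Nothing else about $r_{i,n}$ is used in the consistent case.

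We now turn to the converse. Fix $E$, $p$, $\lambda$ and $u$. By a *problem* we mean data satisfying Assumption 3.1 with $\Gamma_\lambda\neq\emptyset$.

**Definition 4.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The class $\mathcal P(\omega)$ consists of the problems with $\omega_R(t)=O(\omega(t))$ as $t\downarrow0$ for every $R$. For a set $\mathcal W$ of moduli, put $\mathcal P(\mathcal W)=\bigcup_{\omega\in\mathcal W}\mathcal P(\omega)$.

A modulus satisfies $\omega(st)\le(1+s)\omega(t)$ for $s,t\ge0$, and $t=O(\omega(t))$ as $t\downarrow0$. For any numbers $s_k\in(0,1]$, the function
$$t\mapsto\inf_{k\ge1}\Big(\frac1k+\frac t{s_k}\Big)\tag{4.12}$$
is a modulus.

**Definition 4.2.** A *method* has full knowledge of all the data except the mappings $S_j$, and it may use a random seed $\xi$. At step $n$ it produces a query point $q_n\in E$ and an output $x_n\in E$. These are arbitrary functions of the known data, the seed, and the values $S_jq_k$ for $k<n$. The method *solves* a problem if, on that problem, $q_n$ and $x_n$ are random variables and $x_n$ almost surely converges weakly to some point of $\Gamma_\lambda$.

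Methods that make finitely many evaluations per iteration fit this definition if outputs are repeated. With fixed rules for its choices, Algorithm 3.1 is a deterministic method with $q_n=y_n$.

**Lemma 4.4.** *Let $\omega$ be a modulus, and let Assumption 3.2(i), (ii) hold. Then $\lambda_n$ and $\gamma_n$ can be chosen so that Assumption 3.2 holds and* (H) *is satisfied for every problem in $\mathcal P(\omega)$.*

*Proof.* Put $s_n=(\rho(\sqrt{\alpha_n})+\sqrt{\alpha_n})^{1/3}$, so that $s_n\to0$. Let $\lambda_n=s_n$ if $\lambda=0$, and $\lambda_n=\lambda$ otherwise. Put
$$\bar\sigma_n=s_n^3+(\lambda_n-\lambda)^{1/p},\qquad\delta_n=s_n+\omega(\bar\sigma_n)^{1/2},\qquad\gamma_n=\frac{\alpha_n}{\delta_n\lambda_n}.$$
Then $\delta_n\to0$. For large $n$ we have $\gamma_n\le\alpha_n/s_n^2\le\alpha_n^{2/3}\le\sqrt{\alpha_n}$, and hence $\rho(\gamma_n)\le s_n^3$. It follows that $\gamma_n\rho(\gamma_n)\le\alpha_ns_n$ and $\sigma_n\le\bar\sigma_n$. Finally, $\omega(R\sigma_n)\le(1+R)\omega(\bar\sigma_n)\le(1+R)\delta_n^2$. $\square$

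For the next three lemmas, let $\dim E\ge3$. Fix a bounded linear surjection $A:E\to\mathbb R^3$ with $\|A\|=1$, where $\mathbb R^3$ carries the Euclidean norm $|\cdot|$. If $E$ is a Hilbert space, choose $A$ with $AA^*=I$.

Let $\psi:\mathbb R^3\to[0,\infty)$ be a convex function with a zero. Let $P_\psi$ be its Euclidean proximal mapping, so that $\zeta=P_\psi y$ if and only if $y-\zeta\in\partial\psi(\zeta)$. Define
$$H_\psi(x)=\{y\in E:\langle Ax-P_\psi Ax,\,Ay-P_\psi Ax\rangle\le0\},\qquad S_\psi x=\Pi_{H_\psi(x)}x.$$

**Lemma 4.5.**

(i) *$S_\psi$ is Bregman relatively nonexpansive, $\operatorname{Fix}(S_\psi)=A^{-1}(\psi^{-1}(0))$, and*
$$|Ax-P_\psi Ax|\le\|x-S_\psi x\|.\tag{4.13}$$

(ii) *If another such function $\psi'$ agrees with $\psi$ near $P_\psi Ax$, then $S_{\psi'}x=S_\psi x$.*

(iii) *If $E$ is a Hilbert space and $p=2$, then $S_\psi$ is firmly nonexpansive.*

*Proof.* Put $Z=A^{-1}(\psi^{-1}(0))$. The subgradient inequality gives $Z\subset H_\psi(x)$. So $S_\psi$ is well defined, and $\Delta_p(S_\psi x,z)\le\Delta_p(x,z)$ for $z\in Z$ by (2.1).

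With $e=Ax-P_\psi Ax$, the inclusion $S_\psi x\in H_\psi(x)$ reads $|e|^2\le\langle e,A(x-S_\psi x)\rangle$. This gives (4.13). If $x\in Z$, then $e=0$ and $S_\psi x=x$. Conversely, let $x_n\rightharpoonup x$ and $x_n-S_\psi x_n\to0$. Then $Ax_n\to Ax$, and (4.13) gives $Ax=P_\psi Ax$. Hence $x\in Z$, and (i) follows.

Part (ii) holds because the subdifferential of a convex function is determined locally. In case (iii), $\|A^*e\|=|e|$, and the formula for the projection onto a half-space gives $I-S_\psi=A^*(I-P_\psi)A$. This mapping is firmly nonexpansive, and hence so is $S_\psi$. $\square$

For an irrational $c\in(0,1)$, let $I_k(c)$ be the closed dyadic interval of length $2^{-k}$ containing $c$. Put
$$\chi_c(s)=\sup_{k\ge1}2^{-k}\operatorname{dist}(s,I_k(c)).$$
This function is finite and convex, and it vanishes only at $c$. It has two further properties.

- **(P1)** $\chi_c(s)=o(|s-c|)$ as $s\to c$. Indeed, $I_k(c)$ is a neighbourhood of $c$ on which $\chi_c(s)\le2^{-k}|s-c|$.
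- **(P2)** If $s_0\ne c$, then $\chi_{c'}=\chi_c$ near $s_0$ for all irrational $c'$ close enough to $c$. Indeed, take a bounded neighbourhood $U$ of $s_0$ on which $\chi_c\ge\epsilon>0$. Choose $k$ with $2^{-k}(1+\sup_U|s|)<\epsilon$. For $c'\in I_k(c)$, the first $k$ terms of the two suprema agree, and the remaining terms are below $\epsilon/2$ on $U$.

For a positive integer $l$, put
$$\ell_l(\zeta)=-l^{-2}\min\{\zeta_1,l\}-\zeta_2\qquad(\zeta\in\mathbb R^3).$$
This function is convex, $|\ell_l(\zeta)|\le2|\zeta|$, and $\ell_l(\zeta)\ge-1/l-\zeta_2$. Given $c$, a nonempty set $\Lambda$ of positive integers and weights $\nu_l\in(0,1]$, let
$$\psi(\zeta)=\max\Big\{\chi_c(\zeta_3),\ \sup_{l\in\Lambda}\nu_l\ell_l(\zeta)\Big\}.\tag{4.14}$$

The associated *test problem* has $m=N=1$, $S_1=S_\psi$, $\beta_0=\beta_1=\frac12$, $f_0=0$, $E_1=\mathbb R$, $T_1x=(Ax)_2$ and $f_1(\eta)=|\eta+2|$. Only $S_1$ varies from one test problem to another. We call the test problem *finite* if $\Lambda$ is finite and the weights are rational.

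**Lemma 4.6.** *Every test problem has $\Gamma_\lambda\ne\emptyset$.*

(i) *If $\Lambda$ is finite with maximum $k$, then $\omega_R(t)=O(t)$, and $\|x\|\ge k$ for all $x\in\Gamma_\lambda$.*

(ii) *If $\Lambda$ is infinite, then $\omega_R(t)\le1/l+(R+3)t/\nu_l$ for all $l\in\Lambda$.*

*Proof.* The function $f_1^\lambda$ is convex and $1$-Lipschitz, and its only minimizer is $-2$. On $\psi^{-1}(0)$ we have $\zeta_2\ge-1/l\geq-1$ for all $l\in\Lambda$. So (1.2) amounts to minimizing $\zeta_2$ over $\psi^{-1}(0)$.

Denote the minimum by $s^*$. In case (i), $s^*=-1/k$. It is attained at $(k,-1/k,c)$, and only at points with $\zeta_1\ge k$. In case (ii), $s^*=0$, attained at $\zeta^\circ=(0,0,c)$. In both cases $\psi(\zeta^\circ)=0$.

Let $x,\eta_0,\eta_1$ be admissible in (1.3), and put $\zeta=P_\psi Ax$. By (4.13) and the nonexpansiveness of $P_\psi$,
$$\nu_l(-1/l-\zeta_2)\le\psi(\zeta)\le\langle Ax-\zeta,\zeta-\zeta^\circ\rangle\le t|Ax-\zeta^\circ|\le(R+1)t.$$
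Also $\eta_1\ge\zeta_2-2t$ and $f_1^\lambda(s^*)-f_1^\lambda(\eta_1)\le(s^*-\eta_1)_+$. Hence
$$\omega_R(t)\le s^*+\frac1l+\frac{(R+3)t}{\nu_l}\qquad(l\in\Lambda).$$
This gives (ii), and with $l=k$ it gives (i). $\square$

The next lemma shows that the number $c$ can be hidden from any method.

**Lemma 4.7.** *Suppose that a method solves all finite test problems. Then there is an irrational $c\in(0,1)$ such that, on every finite test problem with this $c$, almost surely $\psi(P_\psi Aq_n)>0$ for all $n$.*

*Proof.* Let $\zeta=P_\psi Aq$ satisfy $\zeta_3=c$. The subgradient inequality in the third coordinate and (P1) give
$$((Aq)_3-c)(s-c)\le\psi(\zeta_1,\zeta_2,s)-\psi(\zeta)\le\chi_c(s)=o(|s-c|).$$
Therefore
$$(P_\psi Aq)_3=c\quad\Longrightarrow\quad(Aq)_3=c.\tag{4.15}$$

Fix a finite $\Lambda$, rational weights and an index $n$. Let $B_c$ be the event that, in the run with parameter $c$, the index $n$ is the first with $(P_\psi Aq_n)_3=c$. There are countably many choices of $\Lambda$, the weights and $n$, and $\psi(\zeta)>0$ when $\zeta_3\ne c$. It therefore suffices to show that $\mathbb P(B_c)=0$ for all but countably many $c$.

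Let $\xi\in B_c$. By (P2) and Lemma 4.5(ii), for all $c'$ close enough to $c$ the run with seed $\xi$ receives the same first $n-1$ answers. It then makes the same query $q_n$. By (4.15), $\xi\in B_{c'}$ would force $c'=(Aq_n)_3=c$. So $\xi\notin B_{c'}$ for $c'\neq c$ close to $c$. By dominated convergence,
$$\mathbb P(B_c\cap B_{c'})\to0\quad\text{as }c'\to c,\ c'\ne c.$$

Suppose that $\mathbb P(B_c)\ge\epsilon>0$ for uncountably many $c$. Each such $c$ lies in an interval with rational endpoints in which $\mathbb P(B_c\cap B_{c'})\le\epsilon^2/2$ for all irrational $c'\neq c$. One interval serves for infinitely many distinct points $c_1,c_2,\dots$. The Cauchy–Schwarz inequality gives
$$M^2\epsilon^2\le\mathbb E\Big[\Big(\sum_{i=1}^M\mathbf 1_{B_{c_i}}\Big)^2\Big]\le M+\frac{M^2\epsilon^2}2,$$
which fails for large $M$. $\square$

**Theorem 4.2.** *Let $E$ be uniformly convex and smooth with $\dim E\ge3$. Let $p>1$, $\lambda\ge0$ and $u\in E$, and let $\mathcal W$ be a nonempty set of moduli. The following are equivalent.*

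(a) *There is a modulus $\bar\omega$ such that $\omega(t)=O(\bar\omega(t))$ as $t\downarrow0$ for every $\omega\in\mathcal W$.*

(b) *For one choice of parameters satisfying Assumption 3.2, Algorithm 3.1 converges strongly to $\Pi_{\Gamma_\lambda}u$ on every problem in $\mathcal P(\mathcal W)$.*

(c) *Some method solves every problem in $\mathcal P(\mathcal W)$.*

*If $E$ is a Hilbert space and $p=2$, the equivalence remains true when* (c) *is restricted to problems with $m=N=1$ and $S_1$ firmly nonexpansive.*

*Proof.* The implication (a)$\Rightarrow$(b) follows from Lemma 4.4 and Theorem 4.1, and (b)$\Rightarrow$(c) is clear. We prove (c)$\Rightarrow$(a) using test problems only, so the last assertion will follow from Lemma 4.5(iii).

Take a method as in (c). By Lemma 4.6(i), it solves all finite test problems. Fix $c$ as in Lemma 4.7.

*Step 1: choice of the weights.* We define rational numbers $\nu(\Sigma)\in(0,1]$ for finite sets $\Sigma$ of positive integers by induction on $|\Sigma|$, starting from $\nu(\emptyset)=1$. For a nonempty $\Lambda$, we write $\psi_\Lambda$ for the function (4.14) with weights
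$$\nu_l=\nu(\Lambda\cap[1,l)).$$

Let $\Sigma$ be finite with maximum $k$. The function $\psi_\Sigma$ involves only values of $\nu$ on smaller sets, so it is already defined. Run the method on its test problem, and put $\zeta^{(n)}=P_{\psi_\Sigma}Aq_n$. By Lemmas 4.6(i) and 4.7, almost surely $\liminf\|x_n\|\ge k$ and $\psi_\Sigma(\zeta^{(n)})>0$ for all $n$.

We can therefore choose first an index $n_\Sigma$, and then a rational number $0<\nu(\Sigma)\le\nu(\Sigma\setminus\{k\})$, such that the event
$$D_\Sigma=\Big\{\|x_{n_\Sigma}\|>k-1,\ \text{ and }\ \psi_\Sigma(\zeta^{(n)})>2\nu(\Sigma)|\zeta^{(n)}|\ \text{ for all }n<n_\Sigma\Big\}$$
has probability greater than $1-1/k$.

*Step 2: the method fails for every infinite $\Lambda$.* Let $k\in\Lambda$ and $\Sigma=\Lambda\cap[1,k]$. The weights of $\psi_\Lambda$ and $\psi_\Sigma$ agree on $\Sigma$, and the later weights of $\psi_\Lambda$ are at most $\nu(\Sigma)$. Hence
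$$\psi_\Sigma\le\psi_\Lambda\le\max\{\psi_\Sigma,\ 2\nu(\Sigma)|\cdot|\}.$$
On $D_\Sigma$, the two functions thus agree near each $\zeta^{(n)}$ with $n<n_\Sigma$. By Lemma 4.5(ii) and induction on $n$, the two runs produce the same output $x_{n_\Sigma}$, whose norm exceeds $k-1$.

Since $\mathbb P(D_{\Lambda\cap[1,k]})\to1$, almost every seed belongs to infinitely many of these events. So the outputs on the test problem of $\psi_\Lambda$ are almost surely unbounded. By (c), this problem is not in $\mathcal P(\mathcal W)$.

*Step 3: the majorant.* Only finitely many sets $\Sigma$ have maximum $k$. Put
$$s_k=\min\{\nu(\Sigma):\max\Sigma=k\},\qquad t_k=s_k/k,$$
and let $\bar\omega$ be the modulus (4.12). Given $\omega\in\mathcal W$, put
$$\Lambda=\{k:\omega(t_k)\ge1/k\}.$$

Suppose that $\Lambda$ is infinite. For every small $t>0$ there are consecutive elements $k<l$ of $\Lambda$ with $1/l\le\omega(t)<1/k$. Then $t<t_k$, and concavity gives
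$$\omega(t)\ge\frac t{t_k}\,\omega(t_k)\ge\frac t{s_k}\ge\frac t{\nu(\Lambda\cap[1,k])}=\frac t{\nu_l}.$$
By Lemma 4.6(ii), the test problem of $\psi_\Lambda$ satisfies $\omega_R(t)\le(R+4)\omega(t)$ for small $t$. It therefore belongs to $\mathcal P(\omega)$, contrary to Step 2.

Hence $\Lambda\subset[1,k_0)$ for some $k_0$. For $k\ge k_0$ and all $t\geq0$,
$$\omega(t)\le\Big(1+\frac t{t_k}\Big)\omega(t_k)\le\frac1k+\frac t{s_k}.$$
For $k<k_0$, the bound $\omega(t)\le1/k+t/s_k$ holds as soon as $\omega(t)\le1/k_0$. Thus $\omega\le\bar\omega$ near $0$, which proves (a). $\square$

**Corollary 4.2.** *For each problem there are parameters with which Algorithm 3.1 converges strongly to $\Pi_{\Gamma_\lambda}u$. If $\dim E\ge3$, no single method solves all problems.*

*Proof.* By Lemma 4.1, choose $s_k\in(0,1]$ with $\omega_k(s_k)\le1/k$, and let $\omega$ be the modulus (4.12). Let $k_0\ge R$ and $t\le s_{k_0}$, so that $\omega_R(t)\le1/k_0$. If $k\le k_0$ or $t\le s_k$, then $\omega_R(t)\le1/k$. Otherwise $\omega_R(t)\le1\le t/s_k$. So the problem lies in $\mathcal P(\omega)$, and Lemma 4.4 and Theorem 4.1 apply.

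For the second claim, the set of all moduli fails condition (a) of Theorem 4.2, because $\sqrt{\bar\omega}$ is a modulus that is not $O(\bar\omega)$. $\square$

## 5. Applications

### 5.1. Inconsistent split feasibility problems with multiple output sets

Let $\lambda>0$, $m=1$ and $S_1=\Pi_C$, where $C\subset E$ is nonempty, closed and convex. This mapping is Bregman relatively nonexpansive by (2.1) and the weak closedness of $C$.

**Proposition 5.1.** *In this setting, let Assumptions 3.1 and 3.2 hold. If $G_\lambda$ attains its minimum on $C$, then $x_n\to\Pi_{\Gamma_\lambda}u$. Otherwise $\{x_n\}$ is unbounded.*

*Proof.* Suppose that $\Gamma_\lambda\neq\emptyset$. Points admissible in (1.3) satisfy $\|\eta_i-T_i\Pi_Cx\|\le(1+\|T_i\|)t$. Since $G_\lambda(\Pi_Cx)\ge v$ and each $f_i^\lambda$ is Lipschitz on bounded sets, $\omega_R(t)=O(t)$. Assumption 3.2(iv) gives $\sigma_n=\rho(\gamma_n)=o(\delta_n)$, so (H) holds. Both claims now follow from Theorem 4.1. $\square$

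For indicator functions of nonempty closed convex sets $Q_i\subset E_i$, the algorithm therefore finds a minimizer of $\sum_i\beta_i\operatorname{dist}(T_ix,Q_i)^p$ over $C$ whenever one exists.

The same Lipschitz estimate applies to general mappings $S_j$. Suppose that $\lambda>0$, $\Gamma_\lambda\ne\emptyset$, and on each ball
$$\operatorname{dist}(x,F)\le C'\max_j\|x-S_jx\|^\kappa$$
for some $C'>0$ and $\kappa\in(0,1]$. Then each $\omega_R$ is of Hölder order. In a $p$-uniformly convex space, Corollary 4.1 applies without knowledge of $C'$ or $\kappa$.

### 5.2. Composite convex programs

Let $\lambda=0$ and $m=0$, so that (1.2) is the minimization of $\sum_i\beta_if_i(T_ix)$. Suppose that there is a Kuhn–Tucker point, that is, a point $x^*$ and subgradients $g_i\in\partial f_i(T_ix^*)$ with $\sum_i\beta_iT_i^*g_i=0$. Then $x^*\in\Gamma_0$, and for all $x$ and $\eta_i$,
$$\sum_i\beta_if_i(\eta_i)\ge v+\sum_i\beta_i\langle g_i,\eta_i-T_ix\rangle.\tag{5.1}$$
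Hence $\omega_R(t)\le t\max_i\|g_i\|$. Problems with Kuhn–Tucker points thus lie in the smallest class of Definition 4.1, and Lemma 4.4 gives one choice of parameters for all of them. The next result needs no multipliers.

**Proposition 5.2.** *Let Assumption 3.1 hold with Euclidean spaces $E_i$, $p=2$, and any $\lambda\geq0$ and $m\ge0$. Suppose that the epigraphs of the $f_i$ and the graphs of the $S_j$ are semialgebraic. If $\Gamma_\lambda\ne\emptyset$, then Algorithm 3.1 with the parameters of Corollary 4.1 converges to the point of $\Gamma_\lambda$ nearest to $u$.*

*Proof.* By the Tarski–Seidenberg theorem, $t\mapsto\omega_R(t)$ is semialgebraic. It tends to zero by Lemma 4.1. A semialgebraic function of one variable with limit zero as $t\downarrow0$ is $O(t^\kappa)$ for some $\kappa>0$; see [25, Chapter 2]. So Corollary 4.1 applies. $\square$

## 6. Examples

Both examples are verified analytically.

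**Example 6.1** (The cap is needed). Let $E=E_1=\mathbb R$, $p=2$, $\lambda=1$, $m=N=1$, $T_1=I$ and $S_1=0$. Let $f_0=0$, and let $f_1$ be the indicator function of $\{1\}$. Take all $\beta_i$ and $\phi_{n,j}$ equal to $\frac12$. Then $\Gamma=\emptyset$ and $\Gamma_\lambda=F=\{0\}$. The iteration of [6] reads
$$x_{n+1}=\alpha_nu+\frac{1-\alpha_n}2\Big(w_n+\frac{\tau_{1,n}}2(1-w_n)\Big),$$
where $\tau_{1,n}\ge\tau>0$ whenever $w_n\ne1$. If $x_n\to0$, then $w_n\to0$ and $\liminf x_{n+1}\ge\tau/4$, a contradiction. So no step sizes allowed in [6] give convergence to the fixed point set. Algorithm 3.1 converges to $0$ by Proposition 5.1.

**Example 6.2** (A duality gap). Let $E=\mathbb R^3$, $p=2$, $\lambda=0$, $m=0$, $N=2$ and $\beta_i=\frac13$. Let $f_0$ be the indicator function of the cone $\{\zeta:\sqrt{\zeta_1^2+\zeta_2^2}\le\zeta_3\}$. Let $T_1\zeta=\zeta_3-\zeta_2$, with $f_1$ the indicator function of $\{0\}$. Let $T_2\zeta=\zeta_1$, with $f_2(\eta)=|\eta+1|$. Then
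$$\Gamma_0=\{(0,s,s):s\ge0\},\qquad v=\tfrac13.$$

For every $t>0$, the point $(-1,\,1/t,\,1/t+t)$ lies in the cone, violates $T_1\zeta=0$ by $t$, and makes $f_2(T_2\zeta)$ zero. So the optimal value falls from $\frac13$ to $0$ under arbitrarily small perturbations. By (5.1), there is no Kuhn–Tucker point. Nevertheless, Proposition 5.2 applies. With
$$\alpha_n=\frac1{n+1},\qquad\varepsilon_n=\alpha_n^2,\qquad\lambda_n=(n+1)^{-1/4},\qquad\gamma_n=(n+1)^{-3/4}\log(n+1),$$
the iterates converge to the projection of $u$ onto the ray $\Gamma_0$.

## 7. Conclusion

With a step size cap and a restart rule, the inertial Halpern method of [6] extends to split minimization problems that have no common solution with the fixed point constraints. The fixed point set must still contain a point where $G_\lambda$ is finite. In uniformly convex and smooth spaces, with arbitrary Banach output spaces, the method converges strongly whenever a generalized solution exists and (H) holds.

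In dimension at least three, every class of problems defined by bounds on the value modulus that can be solved through pointwise evaluations of the mappings is solved by this algorithm. This optimality concerns such classes. We do not claim that (H) is necessary for each individual problem, and we make no claim about the speed of convergence.
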